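# Global Optimization from Mean-Square-Accurate Weights in Smooth Decision-Dependent Contextual Problems with Varying Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study offline contextual stochastic optimization in which the decision changes the distribution of the outcome. Weighted sample average approximation learns this dependence without a parametric model, but its objective can be non-convex and discontinuous. Contextual gradient descent is fast, but retains an error that does not vanish with more data. We show that speed and global optimality are compatible when the known cost coefficients vary between instances. We assume that the feasible region is a box, that the expected loss components are smooth of order $\beta\ge2$ and separate distinct decisions, and that the costs are bounded with a bounded density. No convexity is assumed. For arbitrary weights with root-mean-square prediction error at most a known $\delta$, and for interior optima, our algorithm has expected global regret $O(\delta^{2-2/\beta})$, averaged over costs and contexts. This exponent is optimal and independent of the dimension. At a fixed cost, no such exponent exists even under strong convexity. In expectation, the algorithm evaluates the weights $O(\log(1/\delta))$ times if $\beta=2$, and $O(\log\log(1/\delta))$ times if $\beta>2$. The latter order is optimal. We also treat binding constraints and, under joint smoothness and overlap, determine the minimax rate in the sample size. The constants depend at least exponentially on the number of decision variables.

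**Key words**: contextual optimization, decision-dependency, prescriptive analytics, global optimization, smoothed analysis

## 1 Introduction

Many operational decisions affect the uncertainty that they face. After observing a covariate $z$ and a cost vector $c$, a decision-maker would like to solve

$$\min_{x\in\mathcal X}\ g(x,z,c)=\mathbb E_{y\sim f(y\mid x,z)}[l(x,y;c)],\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is the feasible region, $l$ is a known loss, and the conditional distribution $f$ is unknown. For example, a retailer who sets a price and an order quantity knows the unit cost and salvage value, but must learn how demand responds to price.

The weighted sample average approximation (wSAA) of Bertsimas and Kallus (2020) replaces $f$ by a weighted empirical distribution. The weights come from kernels, nearest neighbors, trees or forests, and they depend on $x$. This creates two difficulties. The estimated objective is hard to minimize. In addition, its minimizer can seek out the few decisions at which the weights are wrong.

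Liu et al. (n.d.) address the first difficulty with contextual gradient descent (CGD), which differentiates the loss while holding the weights fixed. Consider a $\gamma$-strongly convex loss and a distribution with sufficiently small sensitivity $\varepsilon$ to the decision. Their bound on the optimality gap then tends to a constant of order $\varepsilon^2/\gamma$. Their non-convex analysis concerns the expected gradient of the loss, so it gives no global guarantee for their leading example, the price-setting newsvendor. Their consistency lemma covers kernel weights, whereas their case study uses random forests.

This leaves a basic question. Can weights that merely predict well on average be turned into globally near-optimal decisions, using as few evaluations as a gradient method?

We show that they can when the problem is smooth, costs vary, and performance is averaged over that variation. The setting is suggested by the repeated use of one trained model in Liu et al., who solve a new problem for each covariate combination and whose case study has item-specific costs. As costs change, the optimum moves through the feasible region, so no small region of prediction errors can matter often. Cost variation also makes near-stationary points and near-ties rare.

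### 1.1 Contributions

The upper bounds below require Assumptions 1–4: a box-shaped feasible region, smoothness of order $\beta\ge2$, separation of decisions, and a bounded cost density. Regret is measured against the global optimum and averaged over costs and contexts. Constants depend on the dimension.

**First, we determine how prediction error converts into decision regret.** Suppose the weights have root-mean-square error at most $\delta$, and at most $m$ bounds bind at the optimum. Our algorithm, tuned to $\delta$, has expected regret

$$O\big(\delta^{4(\beta-1)/(2\beta+m)}\big)$$

(Theorem 1). For every $m<d$, no rule based on the predictions has a better exponent (Theorem 3). For interior optima the exponent is $2-2/\beta$. At a fixed cost it is at most $4(\beta-1)/(2\beta+d)$, even for strongly convex objectives. The dimension also returns to the exponent when $1<\beta<2$.

**Second, we attain this regret with very few evaluations.** The algorithm never differentiates the weights. Its expected number of evaluations is $O(\log(1/\delta))$ for $\beta=2$ and $O(\log\log(1/\delta))$ for $\beta>2$. The second order is optimal, and the first is optimal up to a $\log\log(1/\delta)$ factor, even with exact evaluations (Theorem 4).

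**Third, we obtain the strongly convex statistical rate without convexity.** Suppose there are $N$ observations and $d_z$ covariates, the response is jointly smooth, and the historical design density is bounded above and below. The minimax expected regret is then of order $N^{-2(\beta-1)/(2\beta+d+d_z)}$, with no restriction on binding bounds (Theorem 2).

### 1.2 Examples of Decision-dependent Problems with Varying Costs

We write the loss as $l=c^T\phi(x,y)$, where the first coordinate of $c$ is $1$. Separation means that the decision is a Lipschitz function of the expected components $\Gamma=\mathbb E[\phi\mid x,z]$. It is easily checked in the three applications listed by Liu et al.

**Price-setting Newsvendor.** For price $p$, quantity $q$ and demand $y$, take

$$\phi=\big(-p(y\wedge q),\ q,\ -(q-y)^+\big),\qquad c=(1,\text{unit cost},\text{salvage value}).$$

If $M$ denotes expected sales, then $\Gamma=(-pM,q,M-q)$. Hence $q=\Gamma_2$ and $p=-\Gamma_1/(\Gamma_2+\Gamma_3)$. Separation therefore holds on any box where $M$ is bounded away from zero. Demand need not be monotone in price, and profit may have many local maxima. Assumption 3 requires the unit cost and salvage value to have a joint density.

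**Location on a Continuous Map.** A travel charge $\|x-b\|^2/2$ from a varying depot $b$ contributes the term $-b^Tx$. Thus $-x$ is part of $\phi$, and separation holds for every demand model.

**Project Portfolio Allocation.** Varying project-specific costs of capital likewise make $x$ part of $\phi$. Separation holds however the returns interact.

### Organizations

Section 2 reviews related work, and Section 3 states the model. Section 4 presents the algorithm. Section 5 gives the upper and lower bounds, and Section 6 concludes. All proofs are in the E-Companion.

### Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$. The $i$th unit vector is $e_i$. For a map into $\mathbb R^k$, $\nabla$ denotes its $k\times d$ Jacobian, and $\sigma_{\min}(A)=\min_{\|v\|=1}\|Av\|$. Dyadic cubes are closed. The letter $C$ denotes a positive constant that may change between occurrences. Unless stated otherwise, it depends only on the parameters $d,k,\beta,B,\kappa,R$ introduced below.

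## 2 Literature Review

Bertsimas and Kallus (2020) introduced decision-dependent wSAA and studied its asymptotic optimality. Bertsimas and McCord (2018) added uncertainty penalties. For honest weights, their regret bound is first order in the standard deviation and a bias bound at the optimal decision. They optimize by enumerating leaves for a tree, and heuristically for a forest. Mišić (2020) and Sun and Yu (2026) give exact mixed-integer formulations for learned models, and the latter also prove asymptotic optimality. We place no structural condition on the weights and bound both regret and evaluations.

CGD is closely related to retraining in performative prediction (Perdomo et al. 2020). Miller et al. (2021) obtain global optimality under conditions that make the true objective convex. Liu, Li and Sen (2022) combine local regression with a trust-region method. Our polynomial interpolation models are standard in derivative-free optimization (Conn et al. 2009).

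In statistics, Tsybakov (1990) and Akhavan et al. (2024) study minimization of a strongly convex regression function from passive data. The rate there is $N^{-2(\beta-1)/(2\beta+d)}$, up to logarithms. Without convexity, the worst-case rate is $N^{-\beta/(2\beta+d)}$ up to logarithms (Wang et al. 2018). Fast plug-in rates are also available under assumed margin conditions (Audibert and Tsybakov 2007, Hu et al. 2022). We derive the margin property that we need from cost variation.

Mean-square error is the usual guarantee for greedy trees and forests (Scornet et al. 2015, Klusowski and Tian 2024), whose pointwise behavior can be much worse (Cattaneo et al. 2022). Reductions from decisions to mean-square regression are known for finite action sets (Simchi-Levi and Xu 2022). With continuous actions, a common remedy is to smooth the benchmark (Krishnamurthy et al. 2020). Our benchmark is the exact optimum.

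Two ingredients of our method have established precedents. Discarding boxes that contain no stationary point is the monotonicity test of interval optimization (Hansen 1980). With exact evaluations, subdivision methods are known to be fast near nondegenerate optima (Du and Kearfott 1994, Munos 2011, Dym 2020). Averaging over perturbed inputs is the idea of smoothed analysis (Spielman and Teng 2004; see Cortild and Cartis 2026 for continuous optimization). In particular, Proposition 2 is a localized relative of the isolation argument of Beier and Vöcking (2006) and the stability argument of Suggala and Netrapalli (2020). To our knowledge, the optimal conversion of mean-square error into global regret under cost variation, and its attainment with doubly logarithmically many evaluations, are new.

## 3 Preliminary

### 3.1 Problem Setting and Assumptions

After rescaling, let $\mathcal X=[0,1]^d$. Let $\phi$ take values in $\mathbb R^k$, $k\ge2$, and put

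$$\Gamma(x,z)=\mathbb E_{y\sim f(y\mid x,z)}[\phi(x,y)],\qquad g(x,z,c)=c^T\Gamma(x,z),\qquad c_1=1.$$

The costs enter the loss but not the distribution of $y$. The regret of a decision is

$$\operatorname{Reg}(x)=g(x,z,c)-\min_{x'\in\mathcal X}g(x',z,c).$$

ASSUMPTION 1 **(Smoothness).** *Let $\ell=\lceil\beta\rceil-1$. For every $z$, the partial derivatives of $\Gamma(\cdot,z)$ of orders $0,\dots,\ell$ are bounded by $B$. Those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $B$.*

We take $\beta\ge2$ except in Theorem 3(c). The case $\beta=2$ asks for a Lipschitz gradient, as in the non-convex analysis of Liu et al. The loss itself may have kinks, and no regularity in $z$ is required.

ASSUMPTION 2 **(Separation).** *For some $\kappa>0$ and all $x,x',z$,*

$$\|\Gamma(x,z)-\Gamma(x',z)\|\ge\kappa\|x-x'\|.$$

This implies $\sigma_{\min}(\nabla\Gamma)\ge\kappa$ and $k\ge d$. It holds with $\kappa=1$ whenever each decision coordinate has its own unit cost.

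ASSUMPTION 3 **(Cost Variation).** *The pair $(z,c)$ is independent of the historical data, and $\|c\|\le R$. Given $z$, the vector $(c_2,\dots,c_k)$ has a density bounded by $\rho$.*

The algorithm observes $c$ but does not need its distribution. Historical costs are not needed either.

ASSUMPTION 4 **(Binding Bounds).** *Almost surely, some global minimizer $x^*$ of (1) has at most $m$ coordinates in $\{0,1\}$.*

The case $m=0$ describes interior optima. The case $m=d$ is no restriction.

### 3.2 Weighted Sample Average Approximation Estimation

From data $\{(x^i,z^i,y^i)\}_{i=1}^N$, wSAA forms

$$\hat\Gamma(x,z)=\sum_{i=1}^Nw^i(x,z)\,\phi(x,y^i).$$

An *evaluation* computes this vector at one decision $x$. Our analysis applies to any measurable estimate $\hat\Gamma$, whether or not it has this form. We consider two error bounds:

$$\mathbb E\int_{\mathcal X}\|\hat\Gamma(x,z)-\Gamma(x,z)\|^2dx\le\delta^2,\qquad \sup_{x\in\mathcal X}\mathbb E\|\hat\Gamma(x,z)-\Gamma(x,z)\|^2\le\bar\delta^2.\tag{2}$$

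The expectations are over the data and $z$. Only the first bound is required, so $\bar\delta=\infty$ is allowed. Suppose historical and future contexts have the same law, and historical decisions have conditional density at least $p_0$. Then one may take $\delta^2$ to be the usual excess squared prediction risk divided by $p_0$.

The following family is used in all our lower bounds.

EXAMPLE 1 (BENCHMARK FAMILY). Let $\phi=(\|x\|^2/2+y,-x)$ and $c=(1,b)$. Let $y$ have density $(1+3\mu(x,z)y)/2$ on $[-1,1]$, where $|\mu|\le1/8$ and $\|\nabla_x\mu\|\le1/8$. The mean of $y$ is $\mu$, so up to a term independent of $x$,

$$g=\tfrac12\|x-b\|^2+\mu(x,z).\tag{3}$$

Take $b$ uniform on $[-2,-1]^m\times[1/4,3/4]^{d-m}$, independently of $z$. Exactly the first $m$ coordinates bind at an optimum, and Assumptions 2–4 hold.

REMARK 1. Cost variation does not by itself repair CGD or wSAA. Take $m=0$ in Example 1. For normalized weights, the contextual gradient is $x-b$. If $\mu=x_d/8$, its zero has regret $1/128$, however accurate the weights are. Alternatively, let $\mu=0$, and let the predicted mean be $-1$ on the slab $|x_d-1/2|\le\delta^2/2$ and zero elsewhere. The root-mean-square error is $\delta$. The exact wSAA minimizer lies in the slab, and its expected regret tends to $1/96$ as $\delta\to0$.

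## 4 Local Models and Their Application in a Gradient Screening Algorithm

From now on we suppress $z$ when it is fixed, and write $g(x)=c^T\Gamma(x)$.

### 4.1 Local Models

For a dyadic cube $Q\subset\mathcal X$ of side $r$, let $o_Q$ be its lower corner and $x_Q$ its center. Let $Q^+$ be the set of points of $\mathcal X$ within $\ell_\infty$-distance $r$ of $Q$. Draw one shift $u$ uniformly from $[0,1/2]^d$, independently of everything else.

DEFINITION 1 (LOCAL MODEL). The model $P_Q$ is the $\mathbb R^k$-valued polynomial of total degree at most $\ell$ that agrees with $\hat\Gamma$ at the nodes

$$o_Q+r\Big(u+\frac{\alpha}{2\ell}\Big),\qquad \alpha\in\{0,1,\dots\}^d,\quad \sum_i\alpha_i\le\ell.$$

We denote by $\xi_Q$ the largest value of $\|\hat\Gamma-\Gamma\|$ at these nodes.

Newton's forward-difference formula shows that $P_Q$ exists and is unique. It uses $\binom{d+\ell}{d}$ evaluations, which is $d+1$ when $\beta=2$. Neither $P_Q$ nor $\xi_Q$ depends on $c$.

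LEMMA 1 **(Model Error).** *Under Assumption 1, there is a constant $L=L(d,k,\beta,B)$ with the following properties. Both $\Gamma$ and $\nabla\Gamma$ are $L$-Lipschitz with respect to $\|\cdot\|_\infty$ on $\mathcal X$. For every dyadic cube $Q$ of side $r$ and every $x\in Q^+$,*

$$\|P_Q(x)-\Gamma(x)\|+r\|\nabla P_Q(x)-\nabla\Gamma(x)\|\le L(r^\beta+\xi_Q).\tag{4}$$

*Moreover, $\mathbb E\xi_Q^2\le Cr^{-d}\,\mathbb E\int_Q\|\hat\Gamma-\Gamma\|^2dx$.*

Thus $\nabla P_Q^Tc$ estimates the full gradient of $g$, including the distributional response that the contextual gradient omits.

### 4.2 Gradient Screening Algorithm

Let $r_0$ be the largest power of two not exceeding $\min\{1/2,\kappa/(4L)\}$. Choose a final resolution $h\le r_0$ that is also a power of two. Models are fitted only at the scales $r_0>r_1>\dots>r_J=h$ defined by

$$r_{j+1}=\max\big\{h,\ \text{the smallest power of two that is at least }r_j^{\beta-1}/2\big\}.$$

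We have $r_{j+1}\le r_j/2$ and $r_{j+1}\le\max\{h,r_j^{\beta-1}\}$. Therefore

$$J\le\log_2(1/h),\qquad\text{and}\qquad J\le\Big\lceil\frac{\log\log_2(1/h)}{\log(\beta-1)}\Big\rceil\quad\text{if }\beta>2.\tag{5}$$

Define tolerances $\tau_j=r_jr_{j+1}$ for $j<J$ and $\tau_J=h^2$. They satisfy

$$r_j^\beta\le2\tau_j,\qquad \tau_j\ge2^{J-j}h^2.\tag{6}$$

Let $\mathcal B(Q)$ be the set of coordinates $i$ for which $Q$ meets a face $\{x_i=0\}$ or $\{x_i=1\}$.

DEFINITION 2 (SCREENING TEST). Let $Q$ have side $r\in[r_{j+1},r_j)$. Let $Q'$ be its dyadic ancestor of side $r_j$, and put $A=\nabla P_{Q'}(x_Q)$. The cube $Q$ *passes* if both of the following hold:

- $\sigma_{\min}(A)\ge\kappa/2$;
- the set $\{i:|(A^Tc)_i|>4LRr\}$ is contained in $\mathcal B(Q)$ and has at most $m$ elements.

The second condition is approximate stationarity. The first ensures that even a badly wrong model satisfies the second for only a small set of costs.

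**Algorithm 1** Gradient Screening

**Input:** covariate $z$, cost $c$, access to $\hat\Gamma$, resolution $h$, and the constants $\beta,L,\kappa,R,m$.

1. Draw $u$. Keep all dyadic cubes of side $r_0$.
2. For $r=r_0,r_0/2,\dots,h$:
   - If $r<r_0$, split each kept cube of side $2r$ into its $2^d$ children. Keep those that pass the test.
   - If $r=r_j$ for some $j$, fit $P_Q$ on each kept cube $Q$ of side $r$, and record the score $U_Q=\min_{x\in Q}c^TP_Q(x)+10LR\tau_j$.
3. Let $\hat Q$ have the smallest score among the fitted cubes of all scales.

**Output:** $\hat x\in\arg\min_{x\in\hat Q^+}c^TP_{\hat Q}(x)$.

Ties are broken by a fixed measurable rule. Coarse cubes remain candidates because a prediction error may remove the optimum from all finer scales. Each score requires minimizing a polynomial of fixed degree over a box, which uses no further data. For $\beta=2$ the polynomial is affine.

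## 5 Convergence Analysis

### 5.1 Convergence to the Global Optimum

Cost variation has two consequences. To state them, let $t$ be an independent uniform variable on $[1,2]$ and put $\theta=tc$. This auxiliary variable is used only in the analysis. Given $z$, the data and $u$, it has density at most $\rho$ on $\mathbb R^k$. For a cube of side $r$, define

$$m_Q=\min\{m,|\mathcal B(Q)|\},\qquad \pi_Q=r^{d-m_Q}.$$

The first consequence is that few cubes are kept, whatever the weights.

PROPOSITION 1 **(Few Cubes Are Kept).** *Suppose Assumptions 1–3 hold, and fix $z$, the data and $u$. For each dyadic cube $Q$ of side $r\in[h,r_0]$, there is a compact set $W_Q\subset\mathbb R^k$ such that $\theta\in W_Q$ whenever $Q$ is kept. Its volume is at most $C\pi_Q$. Its projection on each coordinate hyperplane has $(k-1)$-dimensional volume at most $C\pi_Q/r$. Furthermore, $\sum_Q\pi_Q\le3^d$ at each scale.*

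The second consequence is that small errors cause only quadratic regret on average. For a nonempty compact set $S\subset\mathbb R^k$, define

$$H_S(\theta,\eta)=\max\Big\{\eta\|v-v^*\|-\theta^T(v-v^*):\ v\in S,\ v^*\in\arg\min_{v'\in S}\theta^Tv'\Big\}.$$

This nonnegative quantity measures how much a perturbation of slope $\eta$ can favor a competitor over a true minimizer.

PROPOSITION 2 **(Localized Margin Inequality).** *Let $W\subset\mathbb R^k$ be compact. Suppose its projection on each coordinate hyperplane has $(k-1)$-dimensional volume at most $w$. Then, for every $\eta>0$,*

$$\int_WH_S(\theta,\eta)\,d\theta\le k^2\eta^2\,w\operatorname{diam}(S).$$

The factor $w\operatorname{diam}(S)$ lets us charge regret to the squared error in a single cube. We can therefore add squared errors over cubes instead of taking their maximum. This gives the main result.

THEOREM 1 **(Global Regret and Number of Evaluations).** *Suppose Assumptions 1–4 hold with $\beta\ge2$, and let $\hat\Gamma$ satisfy (2). Algorithm 1 uses at most $C\rho(J+1)$ evaluations and $C\rho\log(1/h)$ screening tests in expectation, and*

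$$\mathbb E\operatorname{Reg}(\hat x)\le C\rho\Big(h^{2\beta-2}+\frac{\min\{\delta^2h^{-m},\bar\delta^2\}}{h^2}\Big).\tag{7}$$

*In particular, let $0<\delta\le1/16$, and let $h$ be the largest power of two not exceeding $\min\{r_0,\delta^{2/(2\beta+m)}\}$. Then*

$$\mathbb E\operatorname{Reg}(\hat x)\le C\rho\,\delta^{4(\beta-1)/(2\beta+m)}.$$

*The expected number of evaluations is then at most $C\rho\log(1/\delta)$ if $\beta=2$, and at most $C\rho\log\log(1/\delta)$ if $\beta>2$.*

The first term in (7) is the approximation error of the local models. The second is the effect of prediction error on their slopes. Neither involves a lower bound on curvature or a gap between competing local minima.

For interior optima, any mean-square prediction rate $\delta^2=O(N^{-a})$ gives regret $O(N^{-a(1-1/\beta)})$. If a learning method improves its prediction exponent by exploiting sparsity or additivity, the regret exponent improves in proportion. By Markov's inequality, the regret exceeds $1/\alpha$ times the bound with probability at most $\alpha$.

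### 5.2 Convergence in the Sample Size

For standard smoothness classes, applying Algorithm 1 to an ordinary regression estimate is optimal among all ways of using the data.

THEOREM 2 **(Minimax Rate).** *Let $z\in[0,1]^{d_z}$, $\beta\ge2$ and $\|\phi\|\le B$. Suppose Assumption 1 holds jointly in $(x,z)$, and Assumptions 2 and 3 hold. Suppose the observations are i.i.d., $(x^i,z^i)$ has a density between $p_0>0$ and $p_1$, and $y^i\sim f(\cdot\mid x^i,z^i)$.*

*(a) Algorithm 1 with $m=d$, applied to a piecewise polynomial least-squares estimate, satisfies*

$$\mathbb E\operatorname{Reg}(\hat x)\le C\rho\,N^{-2(\beta-1)/(2\beta+d+d_z)},$$

*where $C$ may also depend on $d_z,p_0,p_1$.*

*(b) For suitable values of the constants in these conditions, depending only on $d,d_z,\beta$, every procedure has expected regret at least $C^{-1}N^{-2(\beta-1)/(2\beta+d+d_z)}$ on some instance.*

For $d_z=0$, this is the rate known for strongly convex objectives. When $\beta>2$, it is polynomially faster than the worst-case non-convex rate at a fixed cost.

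### 5.3 Lower Bounds

In the next two theorems, the instances satisfy the stated assumptions with constants that depend only on $d$ and $\beta$.

THEOREM 3 **(Optimality of the Exponent).** *Consider any randomized rule that accesses the data only through $\hat\Gamma$, with unlimited evaluations. For all sufficiently small $\delta$, in each case below there are an instance and an estimate satisfying the first bound in (2) on which the expected regret is at least $C^{-1}\delta^{a}$.*

*(a) Assumptions 1–4 hold with $\beta\ge2$ and $0\le m<d$, and $a=4(\beta-1)/(2\beta+m)$.*

*(b) The cost is deterministic, Assumptions 1, 2 and 4 hold with $\beta\ge2$ and $m=0$, the objective is $\frac12$-strongly convex, and $a=4(\beta-1)/(2\beta+d)$.*

*(c) Assumptions 1–4 hold with $1<\beta<2$ and $m=0$, and $a=2\beta/(2\beta+(2-\beta)d)$.*

Part (a) matches Theorem 1. Parts (b) and (c) show that the dimension-free exponent is lost if cost variation is removed or smoothness falls below order two.

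THEOREM 4 **(Optimality of the Number of Evaluations).** *Let $\beta\ge2$, $m=0$ and $\hat\Gamma=\Gamma$. Suppose a randomized algorithm accesses the unknown response only through evaluations, and has expected regret at most $\zeta$ on every instance satisfying Assumptions 1–4. For sufficiently small $\zeta$, its expected number of evaluations on some instance is at least*

$$C^{-1}\log\log(1/\zeta)\quad\text{if }\beta>2,\qquad C^{-1}\frac{\log(1/\zeta)}{\log\log(1/\zeta)}\quad\text{if }\beta=2.$$

The instances in Theorem 4 are strongly convex. For $\beta>2$ and fixed dimension, neither non-convexity nor inexact weights therefore increase the order of evaluations needed to reach the regret of Theorem 1.

## 6 Conclusion and Future Directions

Liu et al. found that strong convexity limits the damage from ignoring decision dependence. We have shown that, in smooth problems with separated decisions, cost variation can replace convexity. It allows arbitrary mean-square-accurate weights to be converted into globally near-optimal decisions with very few evaluations.

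The guarantees are averages over costs and need not hold at a prescribed cost vector. They also presume that the weights estimate the true response, so they do not address unobserved confounding. The constants grow at least exponentially in $d$, which directs the method toward problems with few decision variables. Natural next steps are adaptation to unknown $\delta$ and $\beta$, general feasible regions, and a numerical study.

## References

Akhavan, A., D. Gogolashvili, A. B. Tsybakov. 2024. Estimating the minimizer and the minimum value of a regression function under passive design. *Journal of Machine Learning Research*, 25. arXiv:2211.16457.

Audibert, J.-Y., A. B. Tsybakov. 2007. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35 (2).

Beier, R., B. Vöcking. 2006. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35 (4).

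Bertsimas, D., N. Kallus. 2020. From predictive to prescriptive analytics. *Management Science*, 66 (3).

Bertsimas, D., C. McCord. 2018. Optimization over continuous and multi-dimensional decisions with observational data. *Advances in Neural Information Processing Systems*, 31.

Cattaneo, M. D., J. M. Klusowski, P. M. Tian. 2022. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. Preprint.

Conn, A. R., K. Scheinberg, L. N. Vicente. 2009. *Introduction to Derivative-Free Optimization*. SIAM.

Cortild, D., C. Cartis. 2026. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282.

Du, K., R. B. Kearfott. 1994. The cluster problem in multivariate global optimization. *Journal of Global Optimization*, 5.

Dym, N. 2020. Quasi branch and bound for smooth global optimization. arXiv:2005.13728.

Hansen, E. 1980. Global optimization using interval analysis: The multi-dimensional case. *Numerische Mathematik*, 34.

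Hu, Y., N. Kallus, X. Mao. 2022. Fast rates for contextual linear optimization. *Management Science*, 68 (6).

Klusowski, J. M., P. M. Tian. 2024. Large scale prediction with decision trees. *Journal of the American Statistical Association*, 119.

Krishnamurthy, A., J. Langford, A. Slivkins, C. Zhang. 2020. Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *Journal of Machine Learning Research*, 21.

Liu, J., G. Li, S. Sen. 2022. Coupled learning enabled stochastic programming with endogenous uncertainty. *Mathematics of Operations Research*, 47 (2).

Liu, W., X. Liu, M. Liu, Z.-H. Zhang, H. Qin. n.d. Tackling decision dependency in contextual stochastic optimization. Manuscript.

Miller, J., J. C. Perdomo, T. Zrnic. 2021. Outside the echo chamber: Optimizing the performative risk. *International Conference on Machine Learning*.

Mišić, V. V. 2020. Optimization of tree ensembles. *Operations Research*, 68 (5).

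Munos, R. 2011. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *Advances in Neural Information Processing Systems*, 24.

Perdomo, J. C., T. Zrnic, C. Mendler-Dünner, M. Hardt. 2020. Performative prediction. *International Conference on Machine Learning*.

Scornet, E., G. Biau, J.-P. Vert. 2015. Consistency of random forests. *Annals of Statistics*, 43 (4).

Simchi-Levi, D., Y. Xu. 2022. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 47 (3).

Spielman, D. A., S.-H. Teng. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51 (3).

Stone, C. J. 1982. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10 (4).

Suggala, A. S., P. Netrapalli. 2020. Online non-convex learning: Following the perturbed leader is optimal. *Algorithmic Learning Theory*.

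Sun, H., X. Yu. 2026. Contextual stochastic optimization with decision-dependent uncertainty via nonparametric learning. arXiv:2607.11714.

Tsybakov, A. B. 1990. Locally-polynomial algorithms of passive stochastic approximation. *Problems of Control and Information Theory*, 19.

Wang, Y., S. Balakrishnan, A. Singh. 2018. Optimization of smooth functions with noisy observations: Local minimax rates. arXiv:1803.08586.

# E-Companion

## EC.1 Proofs of the Upper Bounds

### EC.1.1 Proof of Lemma 1

The Lipschitz statements follow from Assumption 1 because $\beta\ge2$. Let $T$ be the degree-$\ell$ Taylor polynomial of $\Gamma$ at $x_Q$. On $Q^+$,

$$\|T-\Gamma\|+r\|\nabla T-\nabla\Gamma\|\le Cr^\beta.$$

Hence $P_Q-T$ has norm at most $Cr^\beta+\xi_Q$ at every node.

In the variable $(x-o_Q)/r-u$, the nodes are the fixed points $\alpha/(2\ell)$, and $Q^+$ lies in $[-2,2]^d$. The maximum over the nodes is a norm on the finite-dimensional space of polynomials of degree at most $\ell$. It therefore bounds their $C^1$ norm on $[-2,2]^d$, up to a constant. Rescaling and applying the triangle inequality gives (4). These constants depend only on $d,k,\beta,B$.

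Finally, each node is uniform on a subcube of $Q$ of volume $(r/2)^d$, independently of $z$ and the data. Bounding $\xi_Q^2$ by the sum of the squared errors at the nodes proves the last claim. ∎

### EC.1.2 Proof of Proposition 1

For $r=r_0$, take $W_Q=[-2R,2R]^k$. The bounds hold because $r_0$ is a constant.

For $r<r_0$, the matrix $A$ in Definition 2 does not depend on $c$. If $\sigma_{\min}(A)<\kappa/2$, take $W_Q$ empty. Otherwise, passing the test implies that some set $I$ of $d-m_Q$ columns satisfies

$$\|A_I^T\theta\|\le8\sqrt d\,LRr.$$

If $I$ is nonempty, the submatrix $A_I$ has smallest singular value at least $\kappa/2$. The projection of $\theta$ on its column space therefore has norm at most $Cr$. In all cases, $\|\theta\|\le2R$.

Thus $\theta$ lies in a rectangular box, possibly rotated, with $d-m_Q$ sides of length $Cr$ and all other sides of length $4R$. This box has volume at most $C\pi_Q$ and surface area at most $C\pi_Q/r$. The surface area bounds the volume of each hyperplane projection. Let $W_Q$ be the union of these boxes over the at most $2^d$ choices of $I$.

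Each coordinate has two boundary intervals and $1/r-2$ other intervals. Hence

$$\sum_Q\pi_Q\le\sum_Qr^{d-|\mathcal B(Q)|}=\big(2+r(1/r-2)\big)^d\le3^d.\qquad∎$$

### EC.1.3 Proof of Proposition 2

Put $a=\sqrt k\,\eta$, and define the convex function $V(\theta)=\max_{v\in S}(-\theta^Tv)$. Its second differences

$$V_i(\theta)=V(\theta+ae_i)+V(\theta-ae_i)-2V(\theta)$$

are nonnegative.

Take $v,v^*$ as in the definition of $H_S$. Choose $i$ and $\sigma\in\{-1,1\}$ with $\eta\|v-v^*\|\le\sigma a(v_i-v_i^*)$. We have

$$V(\theta-\sigma ae_i)\ge-\theta^Tv+\sigma av_i,\qquad V(\theta+\sigma ae_i)\ge-\theta^Tv^*-\sigma av_i^*,\qquad V(\theta)=-\theta^Tv^*.$$

Therefore $V_i(\theta)\ge\eta\|v-v^*\|-\theta^T(v-v^*)$. It follows that $H_S\le\sum_iV_i$.

On a line parallel to $e_i$, the slopes of $V$ lie in an interval of length at most $\operatorname{diam}(S)$. Its second derivative along that line is thus a nonnegative measure of mass at most $\operatorname{diam}(S)$. The function $V_i$ is the convolution of this measure with $(a-|\cdot|)^+$. Its integral along the line is consequently at most $a^2\operatorname{diam}(S)$.

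Integrating over the lines that meet $W$ gives $\int_WV_i\le a^2w\operatorname{diam}(S)$. Summing over $i$ completes the proof. ∎

### EC.1.4 Proof of Theorem 1

Let $\mathbb E_0$ and $\mathbb P_0$ be conditional on $z$, the data and $u$. Write $g^*=g(x^*)$ and $\Delta=\min\{\delta^2h^{-m},\bar\delta^2\}$.

**Step 1: counting.** Proposition 1 gives

$$\mathbb P_0(Q\text{ is kept})\le C\rho\pi_Q.\tag{EC.1}$$

The expected number of kept cubes at each scale is therefore at most $C\rho$. This proves the bounds on evaluations and tests.

Combine Lemma 1 with either $\pi_Q\le r^{d-m}$ or $\sum_Q\pi_Q\le3^d$. At each scale $r\in[h,r_0]$, this gives

$$\sum_Q\pi_Q\,\mathbb E\xi_Q^2\le C\Delta.\tag{EC.2}$$

**Step 2: when the optimum survives.** Call a fitted cube of side $r_j$ *bad* if $\xi_Q>\tau_j$. If it is not bad, (4) and (6) bound its model's value error by $3L\tau_j$. For $j<J$, they also bound its Jacobian error by $3Lr_{j+1}$.

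Fix a nested chain of dyadic cubes containing $x^*$, with sides from $r_0$ to $h$. Suppose its cube of side $r_j$, $j<J$, is kept and not bad. For every chain cube of side $r\in[r_{j+1},r_j)$, the test matrix then satisfies

$$\|A-\nabla\Gamma(x^*)\|\le3Lr_{j+1}+Lr/2\le4Lr\le\kappa/2.$$

Hence $\sigma_{\min}(A)\ge\kappa/2$. In each nonbinding coordinate, $(\nabla\Gamma(x^*)^Tc)_i=0$, so $|(A^Tc)_i|\le4LRr$. There are at most $m$ binding coordinates, and all belong to $\mathcal B(Q)$ for the tested cube $Q$. All these chain cubes are therefore kept.

Let $Q^*$ be the smallest fitted cube in the chain. We have shown that $Q^*$ is bad or has side $h$.

**Step 3: some fitted cube is bad.** Let $\Xi$ be the largest $\xi_Q$ over bad cubes, with $\Xi=0$ if there are none. Suppose there is one, so that $\Xi>h^2$.

By Step 2, both $\xi_{Q^*}$ and the tolerance of $Q^*$ are at most $\Xi$. Equations (4) and (6) give

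$$U_{Q^*}\le g^*+13LR\,\Xi.$$

If $\hat Q$ has tolerance $\tau$, then $\xi_{\hat Q}\le\tau+\Xi$. Consequently,

$$g(\hat x)\le c^TP_{\hat Q}(\hat x)+LR(3\tau+\Xi)\le U_{\hat Q}+LR\,\Xi.$$

Since $U_{\hat Q}\le U_{Q^*}$, the regret is at most $14LR\,\Xi$.

A bad cube of side $r_j$ has $\xi_Q\le\xi_Q^2/\tau_j$, and $\xi_Q$ does not depend on $c$. By (EC.1), (EC.2) and (6),

$$\mathbb E\,\Xi\le\sum_{j=0}^J\frac1{\tau_j}\sum_{Q\text{ of side }r_j}\mathbb E\big[\xi_Q^2\,\mathbb P_0(Q\text{ is kept})\big]\le\frac{C\rho\Delta}{h^2}.\tag{EC.3}$$

**Step 4: no fitted cube is bad.** Now $Q^*$ has side $h$, and $U_{Q^*}\le g^*+13LRh^2$. Every fitted cube of side $r_j>h$ has score at least $g^*+7LR\tau_j\ge g^*+14LRh^2$. Thus $\hat Q$ also has side $h$.

For a cube $Q$ of side $h$ and $D\in\{h,2h,4h,\dots\}$, define

$$\lambda_Q=LR(h^\beta+\xi_Q),\qquad \eta_{Q,D}=\frac{4\lambda_Q}{\kappa D},\qquad S_{Q,D}=\Gamma\big(\{x\in\mathcal X:\|x-x_Q\|_\infty\le3D\}\big).$$

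The diameter of $S_{Q,D}$ is at most $6LD$. We claim that, for some kept $Q$ and some $D$,

$$\operatorname{Reg}(\hat x)\le H_{S_{Q,D}}(c,\eta_{Q,D}).\tag{EC.4}$$

*Case 1: $x^*\in\hat Q^+$.* Take $Q=\hat Q$ and $D=h$. Both $\Gamma(\hat x)$ and $\Gamma(x^*)$ belong to $S_{Q,D}$. We have $c^TP_Q(\hat x)\le c^TP_Q(x^*)$. By (4), the function $c^T(\Gamma-P_Q)$ is $(\lambda_Q/h)$-Lipschitz on $Q^+$. Assumption 2 then gives

$$\operatorname{Reg}(\hat x)\le\frac{\lambda_Q}{\kappa h}\|\Gamma(\hat x)-\Gamma(x^*)\|.$$

It follows that $\eta_{Q,D}\|\Gamma(\hat x)-\Gamma(x^*)\|-\operatorname{Reg}(\hat x)\ge\operatorname{Reg}(\hat x)$. This proves (EC.4).

*Case 2: $x^*\notin\hat Q^+$.* Let $\bar x$ minimize $c^TP_{\hat Q}$ on $\hat Q$. Then $\|\bar x-x^*\|_\infty>h$, so we can choose $D$ with $D<\|\bar x-x^*\|_\infty\le2D$.

Let $Q$ be whichever of $\hat Q$ and $Q^*$ has the larger $\lambda_Q$. It contains $\bar x$ or $x^*$, so both $\Gamma(\bar x)$ and $\Gamma(x^*)$ belong to $S_{Q,D}$. The two cubes have the same score penalty, and hence

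$$c^TP_{\hat Q}(\hat x)\le c^TP_{\hat Q}(\bar x)\le c^TP_{Q^*}(x^*).$$

By (4), both $\hat x$ and $\bar x$ have regret at most $2\lambda_Q$. Assumption 2 now gives

$$H_{S_{Q,D}}(c,\eta_{Q,D})\ge\eta_{Q,D}\,\kappa D-\operatorname{Reg}(\bar x)\ge2\lambda_Q\ge\operatorname{Reg}(\hat x).$$

**Step 5: averaging over costs.** The function $H_S$ is nonnegative, nondecreasing in $\eta$, and positively homogeneous in $(\theta,\eta)$. Therefore $H_S(c,\eta)\le H_S(tc,2\eta)$ for $t\in[1,2]$.

Neither $S_{Q,D}$ nor $\eta_{Q,D}$ depends on $c$. Propositions 1 and 2 yield

$$\mathbb E_0\big[\mathbf 1\{Q\text{ is kept}\}H_{S_{Q,D}}(c,\eta_{Q,D})\big]\le\rho\int_{W_Q}H_{S_{Q,D}}(\theta,2\eta_{Q,D})\,d\theta\le C\rho\,\frac{\lambda_Q^2}{D^2}\cdot\frac{\pi_Q}{h}\cdot D.$$

Sum over $D$, using $\sum_D1/D=2/h$. Then sum over $Q$ and take expectations. By (EC.2) and (EC.4), the event with no bad cube contributes at most

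$$\frac{C\rho}{h^2}\sum_Q\pi_Q\big(h^{2\beta}+\mathbb E\xi_Q^2\big)\le C\rho\Big(h^{2\beta-2}+\frac{\Delta}{h^2}\Big).$$

Together with (EC.3), this proves (7). The remaining claims follow from the choice of $h$ and (5). ∎

### EC.1.5 Proof of Theorem 2(a)

The regression rate is classical (Stone 1982). We include the finite-sample argument that we need.

Put $n=d+d_z$. Let $h$ be the largest power of two not exceeding $\min\{r_0,N^{-1/(2\beta+n)}\}$, and partition $[0,1]^n$ into cells of side $h$. In one cell, let $\psi_i$ be the vector of monomials of degree at most $\ell$ in the rescaled coordinates of $(x^i,z^i)$. Set $\psi_i=0$ for observations outside the cell. Define

$$G=(Nh^n)^{-1}\sum_i\psi_i\psi_i^T.$$

The lower density bound gives $\mathbb EG\succeq\lambda_0I$ for a constant $\lambda_0>0$. If $G\succeq\lambda_0I/2$, fit the responses $\phi(x^i,y^i)$ by polynomial least squares in the cell. Otherwise set $\hat\Gamma=0$ there.

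Each entry of $G$ has variance at most $C/(Nh^n)$. By Chebyshev's inequality, the second case has probability at most $C/(Nh^n)$, and the error in that case is bounded.

Let $T$ be the Taylor polynomial of $\Gamma$ at the center of the cell. In the first case, the fitted coefficients differ from those of $T$ by $G^{-1}Z$, where

$$Z=(Nh^n)^{-1}\sum_i\psi_i\big(\phi(x^i,y^i)-T(x^i,z^i)\big)^T.$$

The entries of $Z$ have means of size at most $Ch^\beta$ and variances at most $C/(Nh^n)$. Hence, at every $(x,z)$,

$$\mathbb E\|\hat\Gamma-\Gamma\|^2\le C\big(h^{2\beta}+(Nh^n)^{-1}\big)\le Ch^{2\beta}.$$

Apply (7) with $\bar\delta^2=Ch^{2\beta}$ and $m=d$. ∎

## EC.2 Proofs of the Lower Bounds

All instances come from Example 1.

### EC.2.1 A Two-Instance Inequality

Let $g_\pm=g_0\pm\nu$, and let $x_0$ minimize $g_0$. Fix $a,\Lambda>0$ and put $t=a/\Lambda$. Suppose that:

- the points $x_0\pm te_d$ are feasible, and $g_0(x_0\pm te_d)\le g_0(x_0)+\Lambda t^2/2$;
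- $\nu$ has constant slope $a$ along the segment between these points.

Evaluate $g_+$ at $x_0-te_d$ and $g_-$ at $x_0+te_d$. This gives $\min g_++\min g_-\le2g_0(x_0)-a^2/\Lambda$. Since $g_++g_-=2g_0$, every decision satisfies

$$\operatorname{Reg}_+(x)+\operatorname{Reg}_-(x)\ge a^2/\Lambda.\tag{EC.5}$$

Fix a smooth function $\Psi$, supported in $(-1/2,1/2)^d$, with $\Psi(v)=v_d$ on $[-1/4,1/4]^d$. For a set $\mathcal L$ whose points are at least $h$ apart in $\ell_\infty$, put

$$\nu(x)=\epsilon_0h^\beta\sum_{v\in\mathcal L}\Psi((x-v)/h).\tag{EC.6}$$

The supports are disjoint, so derivatives of order $i\le\ell+1$ are bounded by $C\epsilon_0h^{\beta-i}$. Considering distances below and above $h$ separately shows that the order-$\beta$ Hölder norm is at most $C\epsilon_0$.

Choose the constant $\epsilon_0\le1/8$ small enough that $|\nu|\le1/16$ and $\|\nabla\nu\|\le1/16$, and that $\|\nabla^2\nu\|\le1/2$ when $\beta\ge2$. Within $\ell_\infty$-distance $h/4$ of $\mathcal L$, the slope of $\nu$ along $e_d$ is $\epsilon_0h^{\beta-1}$.

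### EC.2.2 Proof of Theorem 3

In each part we use the two means $\mu_0\pm\nu$ and give the rule the estimate corresponding to $\mu_0$. Its output has the same distribution on the two instances. Thus (EC.5) bounds the sum of their expected regrets from below.

**(a)** Take $\mu_0=0$ and $\mathcal L=\{0\}^m\times h\mathbb Z^{d-m}$, where $h\le1/4$ is a power of two. Then $\int_{\mathcal X}\nu^2\le Ch^{2\beta+m}$. The error bound therefore permits $h\asymp\delta^{2/(2\beta+m)}$.

The minimizer of $g_0$ is $x_0=(0,\dots,0,b_{m+1},\dots,b_d)$. With probability $4^{-(d-m)}$, it lies within $h/8$ of $\mathcal L$. On that event, (EC.5) applies with $\Lambda=1$ and slope $\epsilon_0h^{\beta-1}\le h/8$. One of the two instances consequently has expected regret at least $C^{-1}h^{2\beta-2}$.

**(b)** Fix $b=(1/2,\dots,1/2)$, and take $\mu_0=0$ and $\mathcal L=\{b\}$. Now $\int\nu^2\le Ch^{2\beta+d}$, which permits $h\asymp\delta^{2/(2\beta+d)}$. Both objectives are $\frac12$-strongly convex with interior minimizers. Inequality (EC.5) again gives regret at least $C^{-1}h^{2\beta-2}$.

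**(c)** Put $r=h^{\beta-1}\ge h$ and $\Lambda=4r/h$. Define a convex function $F$ by $F(0)=0$ and

$$F'(t)=v+\Lambda(t-v)\qquad\text{for }|t-v|\le h/8,\quad v\in r\mathbb Z,$$

with $F'$ continuous and constant between these intervals. Then $|F'(t)-t|\le r/2$. For $t,t'\in[0,1]$,

$$|F'(t)-F'(t')|\le\min\{\Lambda|t-t'|,\ |t-t'|+r\}\le4|t-t'|^{\beta-1}.$$

Take $\mu_0(x)=\sum_i(F(x_i)-x_i^2/2)$, $m=0$ and $\mathcal L=r\mathbb Z^d$. For small $h$, both means $\mu_0\pm\nu$ meet the conditions of Example 1 and Assumption 1. Moreover,

$$\int_{\mathcal X}\nu^2\le Ch^{2\beta}(h/r)^d=Ch^{2\beta+(2-\beta)d}.$$

For every $b\in[1/4,3/4]^d$, the function $g_0=\sum_iF(x_i)-b^Tx$ has an interior minimizer within $h/8$ of $\mathcal L$. Its gradient is $\Lambda$-Lipschitz. Thus (EC.5) applies with $t=\epsilon_0h/4$, and the two regrets sum to at least $\epsilon_0^2h^\beta/4$. Choosing $h\asymp\delta^{2/(2\beta+(2-\beta)d)}$ completes the proof. ∎

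### EC.2.3 Proof of Theorem 2(b)

We use Assouad's method. Take $m=0$, and let the historical design and the new context be uniform. Use (EC.6) in the $n=d+d_z$ variables $(x,z)$, with $\mathcal L=h\mathbb Z^n$ and $\Psi$ still equal to its $d$th argument on the central cube. Multiply the summands by independent uniform signs to obtain $\mu$. Choose a power of two $h\le1/4$ of order $N^{-1/(2\beta+n)}$.

With probability $4^{-n}$, the point $(b,z)$ lies within $h/8$ of a lattice point $v$. Condition on such a pair and on all signs except the one at $v$. The objective with that summand removed is convex and has zero gradient at $b$. By (EC.5), the regrets under the two remaining sign choices sum to at least $\epsilon_0^2h^{2\beta-2}$ at every decision.

The outcome densities are at least $1/4$. Bounding Kullback–Leibler divergence by chi-square divergence shows that the two laws of the data have divergence at most $CNh^{2\beta+n}$. This is at most $1/2$ if the constant in the choice of $h$ is small. By Pinsker's inequality, their total variation distance is at most $1/2$.

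The expected regret, averaged over the two signs, is therefore at least $\epsilon_0^2h^{2\beta-2}/4$. Averaging over $(b,z)$ and the other signs proves the claim. ∎

### EC.2.4 Proof of Theorem 4

Suppose the expected number of evaluations is at most $n/2$ on every instance, where $n\ge1$ is an integer. We construct a random instance with $n+1$ levels, such that each evaluation is unlikely to uncover more than one level at the optimum.

**Construction.** Put $\vartheta=1/(100(n+1))$ and $K=K_0(n+1)^{\ell+2}$, where $K_0$ is a large constant. Choose a smooth function $\chi$, supported in $(-1/2,1/2)$, with $\chi(t)=t$ for $|t|\le1/2-\vartheta$. Its derivatives up to order $\ell+1$ can be bounded by $C\vartheta^{-\ell-1}$. Define

$$h_0=1/K,\qquad a_j=h_j^{\beta-1}/K,\qquad h_{j+1}=a_j/K.$$

At level $j$, partition $\mathbb R$ into half-open intervals $I$ of length $h_j$, with midpoints $v_I$. Give each interval an independent coefficient $\omega_I$, uniform on $[0,1]$. Set

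$$\mu(x)=\sum_{j=0}^n\ \sum_{I\text{ at level }j}\omega_Ia_jh_j\,\chi\Big(\frac{x_d-v_I}{h_j}\Big).$$

As in EC.2.1, each level has order-$\beta$ Hölder norm at most $C\vartheta^{-\ell-1}/K$. The sum has norm at most $C/K_0$. For large $K_0$, every realization therefore satisfies Example 1 and Assumption 1 with constants independent of $n$, and (3) is $\frac12$-strongly convex.

**Location of the optimum.** Put $t_0=b_d$. Recursively, let $I_j$ be the level-$j$ interval containing $t_j$, and set $t_{j+1}=t_j-\omega_{I_j}a_j$. Then

$$|t_{n+1}-t_j|\le2a_j\le\vartheta h_j.$$

Suppose each $t_j$, $j\le n$, is at least $2\vartheta h_j$ from the endpoints of $I_j$. Then $t_{n+1}$ lies in the linear part of every $I_j$. The derivative of $\mu$ there is $\sum_j\omega_{I_j}a_j=b_d-t_{n+1}$, so $x_d^*=t_{n+1}$.

The variable $t_0$ is uniform on an interval of length at least $h_0$. For $j\ge1$, given $t_{j-1}$, the variable $t_j$ is uniform on an interval of length $Kh_j$. Each endpoint condition thus fails with probability at most $8\vartheta$. Hence $x_d^*=t_{n+1}$ with probability at least $0.92$.

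**Information gained.** Consider first an algorithm that makes exactly $n$ evaluations, with last coordinates $q_1,\dots,q_n$. Strengthen each answer by revealing the coefficients of all intervals that contain $q_i$.

Let $\mathcal F_j$ be generated by the algorithm's random seed, $b$, all coefficients at levels below $j$, and the first $j$ answers. Let $E_j$ be the event that none of $q_1,\dots,q_j$ lies in $I_j$. Both $t_j$ and $E_j$ are $\mathcal F_j$-measurable, and $E_0$ always holds.

On $E_j$, the coefficient $\omega_{I_j}$ has not been revealed. Given $\mathcal F_j$, the variable $t_{j+1}$ is then uniform on an interval of length $a_j=Kh_{j+1}$. For $j<n$, the points $q_1,\dots,q_{j+1}$ are $\mathcal F_j$-measurable. Therefore

$$\mathbb P(E_j\setminus E_{j+1})\le\frac{j+1}K,\qquad \mathbb P(E_n^c)\le\frac{n^2}K\le0.02.$$

The output is $\mathcal F_n$-measurable. On $E_n$, its last coordinate is within $a_n/20$ of $t_{n+1}$ with conditional probability at most $0.1$. By strong convexity, the regret is at least $a_n^2/1600$ with probability at least $0.8$.

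**Conclusion.** By Markov's inequality, the original algorithm exceeds $n$ evaluations with probability at most $1/2$. Truncate or pad it to exactly $n$ evaluations and apply the preceding bound. The original algorithm then has regret at least $a_n^2/1600$ with probability at least $0.3$. Averaging over instances gives $\zeta\ge a_n^2/6000$.

The recursion $\log(1/h_{j+1})=(\beta-1)\log(1/h_j)+2\log K$ now yields

$$\log(1/\zeta)\le C\log(n+1)\sum_{i=0}^{n+1}(\beta-1)^i.$$

The right side is $O(n\log(n+1))$ for $\beta=2$ and $O((\beta-1)^n\log(n+1))$ for $\beta>2$. Solving for $n$ proves both bounds. ∎
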